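# Convex Surrogate Losses Can Approximate the Expected Reciprocal Rank, and Regression Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract** No convex scoring loss is calibrated with the Expected Reciprocal Rank (ERR). This leaves open which fraction of the optimal ERR can be guaranteed by convex risk minimization. We show that, for every $\varepsilon>0$, a convex surrogate whose dimension is polynomial in the number $n$ of items comes within a factor $1+\varepsilon$ of the optimum, with a linear regret bound.

Regression needs exponentially more. For surrogates that are affine in $D$ arbitrary statistics of the supervision, with any decoding rule, the best factor is $\Theta\big(\log n/\log(1+\log_n D)\big)$. A constant factor therefore requires $\exp(n^{\Omega(1)})$ statistics, whereas $O(\log\log n)$ scores per item suffice for a convex loss. We also determine the best factor of convex losses with one score per item. It is asymptotic to an explicit multiple of $\ln n$ when the scores are sorted, and to $\ln\ln n$ when the ranking is drawn from a Plackett–Luce distribution.

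**Keywords** Learning to rank; approximate calibration; Expected Reciprocal Rank; surrogate regret bounds

## 1 Introduction

Ranking functions are usually trained with one criterion and evaluated with another. The training criterion is a convex loss of real-valued scores, while the evaluation measure depends on the order in which the items are displayed. Calibration is the property that minimizing the first leads to maximizing the second.

Calauzènes, Usunier and Gallinari [5] studied this property for order-preserving losses, which learn to sort items by expected utility. These losses are calibrated with the Discounted Cumulative Gain and similar measures, but not with the Expected Reciprocal Rank [6], whatever utility is chosen. The authors attributed this failure to the difficulty of the measure and to the score-and-sort approach, rather than to their family of losses. Two other results support this view. No convex scoring loss is calibrated with the ERR [4]. Moreover, within score-and-sort, any task that has a calibrated convex loss can also be solved by regression [3].

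These results concern exact optimality. They do not say whether convex risk minimization loses one percent of the optimal ERR or almost all of it. They also do not identify the cause, which could be convexity, sorting, or the reliance on expected values.

In this paper we answer both questions. We say that a surrogate has *ratio* $\alpha$ if minimizing it guarantees a fraction $1/\alpha$ of the optimal performance on every distribution. Our main result has two parts.

- For every $\varepsilon>0$, the ERR has a convex surrogate of polynomial dimension with ratio $1+\varepsilon$.
- No regression approach with $\exp(n^{o(1)})$ statistics has a bounded ratio. This holds for any statistics and any decoding rule, including randomized and computationally unbounded ones.

The second part applies to the pointwise, pairwise and Bregman losses for which [5] proves regret bounds. The losses in the first part are of a different kind: they are concave lower bounds on the performance of a randomly sampled ranking. Their simplest instance has one score per item and ratio $\ln\ln n+O(1)$. Table 1 summarizes the results.

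**Table 1** Ratios for the ERR with relevance grades in $\{0,\dots,p\}$, where $\theta=1-2^{-p}$ and $c_\theta=\ln(1/\theta)/(1-\theta)$. The first three rows have matching upper and lower bounds.

| Loss | Decoding | Dimension | Ratio | Theorem |
|---|---|---|---|---|
| Convex | Sorting | $n$ | $(1+o(1))\ln n/c_\theta$ | 3.2 |
| Regression, $D$ statistics | Any | Any | $\Theta\big(\log n/\log(1+\log_nD)\big)$ | 4.2 |
| Convex | Plackett–Luce | $n$ | $(1+o(1))\ln\ln n$ | 3.3 |
| Convex | Sampling | $O(\varepsilon^{-1}n\log\log n)$ | $(1+\varepsilon)\,e/(e-1)$ | 5.4 |
| Convex | Sampling or deterministic | $n^{O_\varepsilon(1)}$ | $1+\varepsilon$ | 5.5, A.1 |

Section 2 gives the framework. Section 3 treats losses with one score per item, and Section 4 treats regression. Section 5 constructs the new losses and proves their regret bounds. Related work and the limitations of the results are discussed in Section 6.

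## 2 Cascade Performance Measures and Surrogate Losses

*Notation* We write $[n]=\{1,\dots,n\}$ and $H_k=\sum_{j\le k}1/j$. For a permutation $\sigma\in\mathfrak S_n$, $\sigma(k)$ is the item at rank $k$. For a signed measure $\mu$, $\mu(h)$ is the integral of $h$ and $\|\mu\|$ is the total mass of $|\mu|$.

### 2.1 Definitions and Examples

**Definition 2.1 (Cascade Performance Measure)** *Let $\mathcal Y$ be finite, $\theta\in(0,1]$ and $\boldsymbol u:\mathcal Y\to[0,\theta]^n$. Assume that for each $A\subseteq[n]$ some $y_A\in\mathcal Y$ satisfies $\boldsymbol u(y_A)=\theta\mathbf 1_A$. Let $\phi$ be non-increasing, with $\phi(1)=1$ and $\phi(k)=0$ for $k>n$. The associated cascade measure is*
$$r(y,\sigma)=\sum_{k=1}^n\phi(k)\,u_{\sigma(k)}(y)\prod_{j<k}\big(1-u_{\sigma(j)}(y)\big).$$
*We set $\Phi(k)=\sum_{j\le k}\phi(j)$.*

The ERR has $\mathcal Y=\{0,\dots,p\}^n$, $u_i(y)=(2^{y_i}-1)/2^p$, $\theta=1-2^{-p}$, and $\phi(k)=1/k$ for $k\le n$. Throughout, $p\ge1$ is fixed and implicit constants may depend on it. A second example is the *hit rate at rank $k$*, which has $\mathcal Y=\{0,1\}^n$, $u_i(y)=y_i$ and $\phi(j)=\mathbf 1_{\{j\le k\}}$.

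Given $y$, let $Z\subseteq[n]$ contain each item $i$ independently with probability $u_i(y)$. This is the set of items that would satisfy the user. With $\max\emptyset=0$,
$$r(y,\sigma)=\mathbb E\max_{i\in Z}\phi(\sigma^{-1}(i))=\sum_{k=1}^n\big(\phi(k)-\phi(k+1)\big)\,\mathbb P\big(Z\cap\sigma([k])\ne\emptyset\big).\tag{1}$$
Hence the set function $r_\sigma(A)=r(y_A,\sigma)$ takes values in $[0,1]$, and is non-decreasing and subadditive. For every $k\in[n]$ it satisfies
$$r_\sigma(A)\le\theta\sum_{j\le k}\phi(j)\mathbf 1_{\{\sigma(j)\in A\}}+\phi(k+1).\tag{2}$$

For a distribution $\Delta$ on $\mathcal Y$, let $R(\Delta,\sigma)=\mathbb E_\Delta r(y,\sigma)$ and $\overline R(\Delta)=\max_\sigma R(\Delta,\sigma)$. Let $\xi_k$ be the probability, over $y\sim\Delta$ and $Z$, that $\sigma(k)$ is the best-ranked item of $Z$. Then $R(\Delta,\sigma)=\sum_k\phi(k)\xi_k$.

**Lemma 2.2** *Some optimal ranking satisfies $\xi_1\ge\dots\ge\xi_n$.*

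*Proof* Among optimal rankings, take one for which $(\xi_1,\dots,\xi_n)$ is lexicographically largest. Suppose that $\xi_k<\xi_{k+1}$, and exchange ranks $k$ and $k+1$. The new value of $\xi_k$ is at least the old value of $\xi_{k+1}$. The sum of these two coordinates is unchanged, and so are the other coordinates. The new ranking is thus optimal and lexicographically larger, a contradiction. □

### 2.2 Approximate Calibration

A *surrogate* of dimension $d$ consists of a loss $\ell:\mathcal Y\times\mathbb R^d\to\mathbb R_+$ and a *link* $\pi$, which maps each $\mathbf s\in\mathbb R^d$ to a distribution on $\mathfrak S_n$. The surrogate is *convex* if each $\ell(y,\cdot)$ is convex. When $d=n$, we call $\ell$ a *scoring loss*. The *sorting link* ranks by decreasing scores and breaks ties uniformly at random.

We write $r(y,\pi(\mathbf s))$ and $R(\Delta,\pi(\mathbf s))$ for the averages over $\sigma\sim\pi(\mathbf s)$. The inner risk is $L(\Delta,\mathbf s)=\mathbb E_\Delta\ell(y,\mathbf s)$, and its infimum is $\underline L(\Delta)$. A sequence $(\mathbf s^j)$ is *minimizing* for $\Delta$ if $L(\Delta,\mathbf s^j)\to\underline L(\Delta)$.

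**Definition 2.3 (Approximate Calibration)** *Let $\alpha\ge1$. A surrogate is $\alpha$-calibrated if, for every $\Delta$ and every sequence $(\mathbf s^j)$ minimizing for $\Delta$,*
$$\liminf_j R(\Delta,\pi(\mathbf s^j))\ge\overline R(\Delta)/\alpha .$$
*The best ratio of a class of surrogates is the infimum of such $\alpha$ over the class.*

For $\alpha=1$ and the sorting link, this is calibration as defined in [5]. We do not assume that $\underline L(\Delta)$ is attained, and use the following lemma instead.

**Lemma 2.4** *Let $\ell$ be convex, and let $\mathbf s_j(\Delta)$ be the unique minimizer of $L(\Delta,\mathbf s)+\|\mathbf s\|^2/j$. Then $\mathbf s_j$ is continuous in $\Delta$. If $\Delta_j\to\Delta$ along a sequence of indices $j\to\infty$, then $(\mathbf s_j(\Delta_j))$ is minimizing for $\Delta$.*

*Proof* The map $\mathbf s_j$ has a closed graph and satisfies $\|\mathbf s_j\|^2\le j\max_y\ell(y,0)$, so it is continuous. For every $\mathbf s$,
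$$L(\Delta_j,\mathbf s_j(\Delta_j))\le L(\Delta_j,\mathbf s)+\|\mathbf s\|^2/j\longrightarrow L(\Delta,\mathbf s).$$
Since $\mathcal Y$ is finite, $\Delta\le(1+o(1))\Delta_j$ coordinatewise. As $\ell\ge0$, we obtain $\limsup_jL(\Delta,\mathbf s_j(\Delta_j))\le L(\Delta,\mathbf s)$. □

*Remark 1* It is enough to construct a convex surrogate on a compact convex set $S$, provided the loss is $\Lambda$-Lipschitz there. Extend the loss by $\min_{\mathbf w\in S}\{\ell(y,\mathbf w)+\Lambda\|\mathbf s-\mathbf w\|\}$, and compose the link with the Euclidean projection $P_S$. The extension is convex and agrees with $\ell$ on $S$. It is at least $\ell(y,P_S\mathbf s)$, because $\|P_S\mathbf s-\mathbf w\|\le\|\mathbf s-\mathbf w\|$ for $\mathbf w\in S$. Calibration and regret bounds therefore carry over.

## 3 Losses with One Score per Item

We begin with the setting of [5]. The lower bounds of this section rest on one observation: for any convex loss, the distribution can be adjusted until the relevant items of a group have the lowest score in that group.

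**Lemma 3.1** *Let $\ell$ be a convex scoring loss, and let $B_1,\dots,B_q$ be disjoint non-empty subsets of $[n]$. Let $\mathcal T$ be the product of the probability simplices on these sets, and let $\mathbf t\mapsto\Delta_{\mathbf t}$ be continuous on $\mathcal T$. There are $\mathbf t\in\mathcal T$ and a sequence $(\mathbf s^j)$ minimizing for $\Delta_{\mathbf t}$ such that*
$$i\in B_b\text{ and }t_i>0\quad\Longrightarrow\quad s^j_i=\min_{i'\in B_b}s^j_{i'}\ \text{ for all }j.$$

*Proof* The correspondence $\mathbf t\mapsto\arg\min_{\mathbf t'\in\mathcal T}\langle\mathbf t',\mathbf s_j(\Delta_{\mathbf t})\rangle$ has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $\mathbf t^j$. Along a subsequence, $\mathbf t^j\to\mathbf t$ and the support of $\mathbf t^j$ contains that of $\mathbf t$. Take $\mathbf s^j=\mathbf s_j(\Delta_{\mathbf t^j})$ and apply Lemma 2.4. □

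We apply the lemma to clusters of near-duplicate items. Fix disjoint sets $C_1,\dots,C_K$ of size $m$. Given non-negative numbers $z_i$ on their union, put $\rho_c=\max_{i\in C_c}z_i$ and assume $\sum_c\rho_c\le1$. Define $\Delta[\mathbf z]$ as the law of $y_A$, where $A$ is drawn as follows.

- With probability $\rho_c$, draw $a$ uniformly in $[0,\rho_c)$ and set $A=\{i\in C_c:z_i>a\}$.
- With the remaining probability, set $A=\emptyset$.

This law is continuous in $\mathbf z$. An item maximizing $z_i$ in $C_c$ belongs to $A$ whenever cluster $c$ is selected. Placing that item at rank $c$ gives, for the ERR,
$$\overline R(\Delta[\mathbf z])\ge\theta\sum_{c=1}^K\rho_c/c.\tag{3}$$

### 3.1 Sorting

A loss is *order-preserving* with respect to $\boldsymbol u$ [5] if, for every $\Delta$, sorting any sufficiently near-optimal score vector ranks the items by non-increasing $U_i=\mathbb E_\Delta u_i(y)$. The squared loss $\|\mathbf s-\boldsymbol u(y)\|^2$ is an example. Let $c_\theta=\sum_{k\ge1}(1-\theta)^{k-1}/k$.

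**Theorem 3.2** *For the ERR, the best ratio of convex scoring losses with the sorting link is $(1+o(1))\ln n/c_\theta$. Every loss that is order-preserving with respect to $\boldsymbol u$ attains this ratio.*

*Proof* Let $\sigma$ sort the $U_i$. Since $u_i\le\theta$,
$$R(\Delta,\sigma)\ge\sum_{k\le n}\frac{(1-\theta)^{k-1}}{k}U_{\sigma(k)},\qquad\overline R(\Delta)\le\sum_{k\le n}\frac{U_{\sigma(k)}}k .$$
Both $(1-\theta)^{k-1}$ and $U_{\sigma(k)}$ are non-increasing in $k$. Chebyshev's sum inequality with weights $1/k$ bounds the ratio by $H_n/\sum_{k\le n}(1-\theta)^{k-1}k^{-1}$. This is the upper bound.

For the lower bound, let $m=\lceil\ln^2n\rceil$ and $K=\lfloor n/m\rfloor$. Apply Lemma 3.1 to the single set $B_1=\bigcup_cC_c$, with $\Delta_{\mathbf t}=\Delta[\mathbf t]$. Number the clusters so that $\rho_1\le\dots\le\rho_K$.

In each $\mathbf s^j$, all items with $t_i>0$ are tied at the lowest score of $B_1$. Perturb $\mathbf s^j$ so that the ties at this score are broken by increasing cluster index. By continuity of $\ell$, the perturbations can be chosen so small that the sequence remains minimizing. Every possibly relevant item of $C_c$ is now ranked after all of $C_1,\dots,C_{c-1}$. Since $r_\sigma(A)\le\theta c_\theta$ for all $\sigma$ and $A$,
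$$R(\Delta_{\mathbf t},\pi(\mathbf s^j))\le\theta c_\theta\rho_1+\sum_{c\ge2}\frac{\rho_c}{(c-1)m}\le\Big(\frac{c_\theta}{H_K}+\frac2{\theta m}\Big)\overline R(\Delta_{\mathbf t}).$$
The last step uses (3) and $\sum_c\rho_c/c\ge\rho_1H_K$. Finally, $\overline R(\Delta_{\mathbf t})>0$ and $H_K=(1+o(1))\ln n$. □

### 3.2 Plackett–Luce Sampling

A *Plackett–Luce link* maps the scores to weights $w_i(\mathbf s)\ge0$ such that $s_i\le s_j$ implies $w_i(\mathbf s)\le w_j(\mathbf s)$. It then draws the items without replacement, proportionally to their weights. Items of weight zero come last, in uniformly random order. The softmax and the projection on the simplex are two such weight maps.

**Theorem 3.3** *For the ERR, the best ratio of convex scoring losses with a Plackett–Luce link is $(1+o(1))\ln\ln n$.*

The upper bound follows from Theorem 5.4, and the lower bound is proved in Appendix B.1. The next section shows that no loss based on expected utilities obtains this improvement.

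## 4 Regression Surrogates

**Definition 4.1 (Regression Surrogate)** *A surrogate is a regression surrogate with $D$ statistics if there are functions $\psi_1,\dots,\psi_D:\mathcal Y\to\mathbb R$ such that, for all $\mathbf s,\mathbf s'$, the function $\ell(\cdot,\mathbf s)-\ell(\cdot,\mathbf s')$ lies in the span of $1,\psi_1,\dots,\psi_D$.*

The loss need not be convex, and its dimension and link are arbitrary. All the losses in Table 2 of [5] have $D=n$, for any utility. Sums over pairs of terms $a_{ij}(y)\varphi(s_i-s_j)$ have $D\le n^2$. The low-rank surrogates of [14] are also covered. The only property we use is that *distributions with the same means of $\psi_1,\dots,\psi_D$ have the same minimizing sequences*.

**Theorem 4.2** *For the ERR, uniformly over $n\le D\le2^n$, the best ratio of regression surrogates with $D$ statistics is*
$$\Theta\left(\frac{\log n}{\log(1+\log_nD)}\right).$$

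For the lower bound, we hide a block of items that satisfy different users among other blocks of no particular value. We first hide it from polynomial statistics, and then from arbitrary ones.

### 4.1 Statistics of Low Degree

Polynomials below are in the variables $\mathbf 1_A(i)$. We denote by $\delta_A$ the point mass at $A$, and by $\beta_x$ the law of a set that contains each item independently with probability $x$.

**Lemma 4.3** *Let $t\ge3$ and $N\ge2$, and let $T$ be the disjoint union of blocks $T_1,\dots,T_N$ of size $N$. There are a non-negative measure $\lambda$ and signed measures $\kappa_1,\dots,\kappa_N$ on the subsets of $T$ such that:*

1. *$|\kappa_b|\le\lambda$ for all $b$;*
2. *$\|\lambda\|\le128t^4$, and $\lambda\{A:i\in A\}\le64$ for all $i$;*
3. *the measure $\nu_b=\sum_{i\in T_b}(\delta_{\{i\}}-\delta_\emptyset)-\kappa_b$ gives integral zero to every polynomial of degree at most $t$.*

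*Proof* We first construct a finitely supported signed measure $a$ on $[t^{-2},1]$ with
$$\int x^j\,da(x)=\mathbf 1_{\{j=0\}}\quad(0\le j\le t),\qquad\|a\|\le8.\tag{4}$$
Transport the Chebyshev polynomial $\mathsf T_t$ to this interval. At each of its $t+1$ extremal points, place as mass the value at $0$ of the corresponding Lagrange polynomial. This gives the moments in (4). The masses alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial. Therefore
$$\|a\|=\mathsf T_t\Big(\frac{t^2+1}{t^2-1}\Big)\le\Big(\frac{t+1}{t-1}\Big)^t\le8.$$

On a single block, define
$$\kappa=\int\frac{\beta_x-\delta_\emptyset}{x}\,da(x),\qquad\bar\kappa=\int\frac{\beta_x+\delta_\emptyset}x\,d|a|(x),\qquad\gamma_x=(1-x)\delta_\emptyset+x\frac{\bar\kappa}{\|\bar\kappa\|}.$$
Then $|\kappa|\le\bar\kappa$, $\|\bar\kappa\|\le16t^2$, and $\gamma_x$ is a probability measure. On $T$, set
$$\kappa_b=\kappa\otimes\int\gamma_x^{\otimes(N-1)}\,da(x),\qquad\lambda=\|\bar\kappa\|\int\frac{\gamma_x^{\otimes N}}x\,d|a|(x),$$
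where the factor $\kappa$ is placed on block $b$.

Claim 1 follows from $\|\bar\kappa\|\gamma_x/x\ge\bar\kappa$.

For claim 2, we have $\|\lambda\|\le16t^2\cdot8t^2$. The event $\{i\in A\}$ has mass $\|a\|$ under $\bar\kappa$, hence mass $\|a\|^2\le 64$ under $\lambda$.

For claim 3, consider a monomial $\mathbf 1_{\{I\subseteq A\}}$ with $|I|\le t$. By (4), its factor on block $b$ has $\kappa$-integral $1$ if $|I\cap T_b|=1$, and $0$ otherwise. Under $\gamma_x^{\otimes(N-1)}$, its remaining factor has integral proportional to $x^j$, where $j$ is the number of other blocks met by $I$. By (4) again, $\kappa_b$ gives the monomial integral $1$ if $I$ is a singleton of $T_b$, and $0$ otherwise. The measure $\sum_{i\in T_b}(\delta_{\{i\}}-\delta_\emptyset)$ does the same. □

### 4.2 Arbitrary Statistics

**Lemma 4.4** *Let $r$ be a cascade measure and let $\psi_1,\dots,\psi_D$ be functions on $\mathcal Y$. Let $N\ge2$ be an integer and $t=3+\lceil\log_N(D+1)\rceil$. Assume that $N^7\le n$, $\Phi(n)\le N$ and $t^4\le N$. Then there are distributions $\Delta_1,\dots,\Delta_N$ with the same means of $\psi_1,\dots,\psi_D$, and a number $Q\in[N,N+600t^4]$, such that*
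$$\overline R(\Delta_b)\ge\frac{\theta\,\Phi(N)}Q\ \text{ for all }b,\qquad\frac1N\sum_{b=1}^NR(\Delta_b,\sigma)\le\frac{1000\,\Phi(t^4)}Q\ \text{ for all }\sigma .$$

*Proof* We use only the labels $y_A$, and view the statistics as functions of $A$. Let $\rho=N^{-2}$, and let $\beta$ be the measure $\beta_\rho$ on the subsets of $[n]$. The functions
$$\chi_I(A)=\prod_{i\in I}\frac{\mathbf 1_A(i)-\rho}{\sqrt{\rho(1-\rho)}},\qquad I\subseteq[n],$$
form an orthonormal basis of $L^2(\beta)$, and $|\chi_I|\le N^{|I|}$. Let $(h_l)$ be an orthonormal basis of $V=\operatorname{span}(1,\psi_1,\dots,\psi_D)$, and write $h_l=\sum_I\hat h_l(I)\chi_I$.

*Choice of the blocks.* A uniformly random set $T$ of $N^2$ items contains a given set $I$ with probability at most $(N^2/n)^{|I|}\le N^{-5|I|}$. By Parseval's identity, some $T$ therefore satisfies
$$\sum_l\ \sum_{I\subseteq T,\,|I|>t}\hat h_l(I)^2N^{4|I|}\le(D+1)N^{-(t+1)}\le N^{-4}.\tag{5}$$
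Split this set into $N$ blocks of size $N$ and apply Lemma 4.3. Define
$$\mu_b=\sum_{i\in T_b}\delta_{\{i\}}+(\lambda-\kappa_b)=N\delta_\emptyset+\lambda+\nu_b .$$
We have $0\le\lambda-\kappa_b\le2\lambda$. Thus $\mu_b$ is non-negative, and its mass is $N+\|\lambda\|\le129N$. Also, $\|\nu_b\|\le130N$. For a measure $\mu$ on the subsets of $T$, let $\tilde\mu$ be its product with $\beta_\rho$ on $[n]\setminus T$.

*The statistics almost agree.* The integral $\tilde\nu_b(\chi_I)$ vanishes unless $I\subseteq T$ and $|I|>t$. In that case, its absolute value is at most $130N\cdot N^{|I|}$. Moreover,
$$\sum_{I\subseteq T}N^{-2|I|}=(1+N^{-2})^{N^2}\le e.$$
The Cauchy–Schwarz inequality and (5) give $\sum_l\tilde\nu_b(h_l)^2\le e\,(130N)^2N^{-4}$. The function $f_b=\sum_l\tilde\nu_b(h_l)h_l$ thus satisfies
$$\beta(|f_b|)\le\beta(f_b^2)^{1/2}\le215/N,\qquad\beta(f_bh)=\tilde\nu_b(h)\ \text{ for all }h\in V.$$

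*Making them agree exactly.* Set
$$q_b=\tilde\mu_b+\Big(\sum_{b'=1}^N|f_{b'}|-f_b\Big)\beta .$$
The added measure is non-negative and has mass at most $215(N+1)/N\le430$. For $h\in V$, the terms $\tilde\nu_b(h)$ and $-\beta(f_bh)$ cancel, so $q_b(h)$ does not depend on $b$. In particular, the $q_b$ have a common mass $Q\in[N,N+128t^4+430]$. Let $\Delta_b=q_b/Q$.

*Performance.* If $\sigma$ ranks $T_b$ first, the singletons in $\mu_b$ and the monotonicity of $r_\sigma$ give $q_b(r_\sigma)\ge\theta\Phi(N)$. For an arbitrary $\sigma$, subadditivity gives
$$\frac1N\sum_bq_b(r_\sigma)\le\frac1N\sum_{i\in T}r_\sigma(\{i\})+2\lambda(r_\sigma)+129N\beta(r_\sigma)+430 .$$
The first term is at most $\Phi(n)/N\le1$. By (2) with $k=n$, the third is at most $129N\rho\,\Phi(n)\le129$. By (2) with $k=t^4$,
$$\lambda(r_\sigma)\le64\Phi(t^4)+128t^4\phi(t^4+1)\le192\,\Phi(t^4).$$
Since $\Phi(t^4)\ge1$, the total is at most $944\,\Phi(t^4)$. □

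*Proof of Theorem 4.2* For the lower bound, let $N=\lfloor n^{1/7}\rfloor$, so that $H_n\le N$ for large $n$. Let $t$ be as in Lemma 4.4; then $t=O(\log_nD)$. If $t^4\le N$, the distributions $\Delta_b$ have a common minimizing sequence. Averaging Definition 2.3 over $b$ gives
$$\alpha\ge\frac{\theta H_N}{1000\,H_{t^4}}.$$
If $t^4>N$, this inequality holds because $\alpha\ge1$. Its right-hand side has the stated order.

For the upper bound, let $k=\lfloor\log_nD\rfloor$. Regress with the squared loss the products $\prod_{i\in I}u_i(y)$ for $1\le|I|\le k$. There are at most $n^k\le D$ of them. The ERR truncated at rank $k$ is linear in these products, so maximizing its plug-in estimate is calibrated for the truncated measure. By Lemma 2.2, the optimum of the truncated measure is at least $(H_k/H_n)\overline R(\Delta)$. The ratio is thus at most $H_n/H_k$. □

For the hit rate, the same construction makes regression lose almost all of the attainable performance.

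**Corollary 4.5** *Consider the hit rate at rank $k=\lfloor n^{1/7}\rfloor$, and a regression surrogate with $D\le\exp(n^{1/30})$ statistics. There is a distribution with optimal hit rate $1-o(1)$ on which some minimizing sequence has hit rate $o(1)$, as $n\to\infty$.*

*Proof* Apply Lemma 4.4 with $N=k$. Here $\theta=1$, $\Phi(N)=N$ and $t^4=o(N)$. Along a common minimizing sequence, some index $b$ has performance at most $1000t^4/N$ infinitely often. □

## 5 Convex Sampling Losses and Their Regret Bounds

We now construct convex losses that avoid these lower bounds. We first give a general method, and then its instances.

### 5.1 General Results to Derive Regret Bounds

**Definition 5.1 (Concave Minorant)** *Let $S\subset\mathbb R^d$ be compact and convex, and let $\pi$ be a link on $S$. A function $g:\mathcal Y\times S\to[0,1]$, concave and Lipschitz in its second argument, is a concave $\alpha$-minorant of $r$ if:*

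1. *$g(y,\mathbf s)\le r(y,\pi(\mathbf s))$ for all $y$ and $\mathbf s$;*
2. *$\max_{\mathbf s\in S}\mathbb E_\Delta g(y,\mathbf s)\ge\overline R(\Delta)/\alpha$ for all $\Delta$.*

For a distribution $P$ on $\mathcal X\times\mathcal Y$ and a measurable $\mathbf f:\mathcal X\to\mathbb R^d$, let $\mathcal L(P,\mathbf f)$ be the expected loss and $\mathcal R(P,\mathbf f)$ the expected performance. Let $\underline{\mathcal L}(P)=\inf_{\mathbf f}\mathcal L(P,\mathbf f)$ and $\overline{\mathcal R}(P)=\mathbb E_x\overline R(P(\cdot|x))$.

**Lemma 5.2** *If $g$ is a concave $\alpha$-minorant, the loss $1-g$, extended as in Remark 1, is convex and $\alpha$-calibrated. For all $P$ and $\mathbf f$,*
$$\frac1\alpha\overline{\mathcal R}(P)-\mathcal R(P,\mathbf f)\le\mathcal L(P,\mathbf f)-\underline{\mathcal L}(P).\tag{6}$$

*Proof* Condition 1 and Remark 1 give $\mathcal R(P,\mathbf f)\ge1-\mathcal L(P,\mathbf f)$. Condition 2 gives $\underline{\mathcal L}(P)\le1-\overline{\mathcal R}(P)/\alpha$, by choosing for each $x$ the best point of an arbitrarily fine finite net of $S$. Together these inequalities give (6). Calibration is the case of a single $x$. □

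*Sampling schemes* Fix $0\le K\le n$. A *prefix* $\tau$ is a list of $K$ distinct items. A *schedule* $\mathbf w=(\mathbf w^{K+1},\dots,\mathbf w^n)$ is a list of probability vectors on $[n]$. To produce a ranking, start with $\tau$ and draw one item independently from each $\mathbf w^k$. Then delete repetitions and append the missing items in any way.

Let $x_{ik}=\sum_{K<j\le k}w_i^j$. Put $m_{ik}=0$ if $i$ is among the first $\min(k,K)$ items of $\tau$, and $m_{ik}=e^{-x_{ik}}$ otherwise. Define
$$g_\tau(y,\mathbf w)=\sum_{k=1}^n\big(\phi(k)-\phi(k+1)\big)\Big(1-\prod_{i=1}^n\big(1-u_i(y)+u_i(y)m_{ik}\big)\Big).\tag{7}$$
The use of exponentials to obtain concavity comes from the Poisson rounding of [8]. We also define the *value* of item $i$ as
$$v_i=\sum_{k=1}^n\big(\phi(k)-\phi(k+1)\big)(1-m_{ik})=\sum_{k=1}^n\phi(k)(m_{i,k-1}-m_{ik}).$$
If $i$ is outside the prefix, the inequality $e^w-1\ge w$ gives
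$$v_i\ge\sum_{K<k\le n}\phi(k)\,w_i^k\,e^{-x_{ik}}.\tag{8}$$

The next lemma reduces the analysis to finding one schedule, independently of the distribution.

**Lemma 5.3** *The function $g_\tau(y,\cdot)$ is smooth, concave, and at most the expected performance of the sampled ranking. Suppose that some $(\tau,\mathbf w)$ satisfies*
$$\sum_{i\le J}v_i\ge\Phi(J)/\alpha\quad\text{for all }J\in[n].\tag{9}$$
*Then, for every $\Delta$, some relabeling of the items in $(\tau,\mathbf w)$ gives $\mathbb E_\Delta g_\tau(y,\mathbf w)\ge\overline R(\Delta)/\alpha$.*

*Proof* The product in (7) equals $\mathbb E\prod_{i\in Z}m_{ik}$. For fixed $Z$, the product $\prod_{i\in Z}m_{ik}$ is either zero or the exponential of a linear function of $\mathbf w$. This proves concavity.

Since $1-x\le e^{-x}$, the same product bounds from above the probability that the first $k$ listed items all miss $Z$. Deleting repetitions can only improve the rank of an item's first occurrence. Comparing with (1) gives the lower bound on performance.

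For the last claim, label the items so that the ranking of Lemma 2.2 is the identity. Keeping only the factor indexed by $\min Z$ gives $\mathbb E_\Delta g_\tau\ge\sum_i\xi_iv_i$. With $\xi_{n+1}=0$,
$$\sum_i\xi_iv_i=\sum_J(\xi_J-\xi_{J+1})\sum_{i\le J}v_i\ge\frac1\alpha\sum_J(\xi_J-\xi_{J+1})\Phi(J)=\frac{\overline R(\Delta)}\alpha.\qquad\square$$

### 5.2 Losses with Few Scores per Item

**Theorem 5.4** *Every cascade measure has convex surrogates satisfying (6) with:*

1. *one score per item, a Plackett–Luce link, and $\alpha=e+\ln\Phi(n)$;*
2. *for any $B>1$, at most $2+\log_B\Phi(n)$ scores per item and $\alpha=Be/(e-1)$.*

*For the hit rate at any rank, the first claim holds with $\alpha=e/(e-1)$.*

*Proof* We use the empty prefix. The sets of schedules below are convex and invariant under relabeling of the items. By Lemmas 5.2 and 5.3, it suffices to verify (9).

*Claim 1.* Let $S$ be the set of constant schedules, which is a simplex. Complete the ranking by continuing to draw from the same vector, and put the items of weight zero last in random order. This is the Plackett–Luce link with weights $P_S\mathbf s$.

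Let $\zeta=\sum_{i\le n}\phi(i)/\Phi(i)$. For $i\ge2$ we have $\phi(i)/\Phi(i)\le\ln\big(\Phi(i)/\Phi(i-1)\big)$, so $1\le\zeta\le1+\ln\Phi(n)$. Take $w_i=\phi(i)/(\zeta\Phi(i))$. Then $iw_i\le1/\zeta$, and the first $i$ terms of (8) give
$$v_i\ge\Phi(i)\,w_i\,e^{-iw_i}\ge\frac{\phi(i)}{\zeta e^{1/\zeta}}.$$
Finally, $\zeta e^{1/\zeta}\le\zeta+e-1\le e+\ln\Phi(n)$.

For the hit rate at rank $k$, take instead the uniform vector on $[k]$. It gives $v_i=1-1/e$ for all $i\le k$.

*Claim 2.* Set $k_0=0$ and $k_1=1$. While $k_l<n$, let $k_{l+1}$ be the first $k\le n$ with $\Phi(k)>B\Phi(k_l)$, or $n$ if there is none. This defines at most $2+\log_B\Phi(n)$ intervals $(k_{l-1},k_l]$. Let $S$ be the set of schedules that are constant on each interval.

Take $\mathbf w^k$ uniform on the interval that contains $k$, and let $J=k_l$. Since $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$,
$$\sum_{i\le J}(1-m_{ik})\ge(1-1/e)\min(k,J)\quad\text{for all }k.$$
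Hence $\sum_{i\le J}v_i\ge(1-1/e)\Phi(J)$. For $k_l<J<k_{l+1}$, use $\Phi(J)\le B\Phi(k_l)$. □

For the ERR, $\Phi(n)=H_n$. Claim 1 is then the upper bound of Theorem 3.3. Claim 2 with $B=1+\varepsilon$ uses $O(\varepsilon^{-1}\log\log n)$ scores per item.

### 5.3 Ratios Arbitrarily Close to One

The factor $e/(e-1)$ comes from drawing the same item several times. Repetitions become rare if the draw at rank $k$ is spread over the best $Mk$ items, for a large constant $M$. With the discount $1/k$, this spreading costs only an additive constant in (9). A sufficiently long prefix makes that constant negligible.

**Theorem 5.5** *Let $0<\varepsilon\le1$, $M=1+\lceil3/\varepsilon\rceil$ and $K=\lceil(2M)^{3/\varepsilon}\rceil$. The ERR has a concave $(1+\varepsilon)$-minorant in dimension at most $n^{K+2}$. It therefore has a convex surrogate of this dimension such that, for all $P$ and $\mathbf f$,*
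$$\mathcal R(P,\mathbf f)\ge\frac{\overline{\mathcal R}(P)}{1+\varepsilon}-\big(\mathcal L(P,\mathbf f)-\underline{\mathcal L}(P)\big).$$

*Proof* Consider all prefixes of length $\min(K,n)$. Let $S$ be the polytope of vectors $\mathbf s=(\lambda_\tau,\lambda_\tau\mathbf w_\tau)_\tau$, where $\lambda$ is a distribution on prefixes and each $\mathbf w_\tau$ is a schedule. It has at most $n^{K+2}$ coordinates. The link draws $\tau\sim\lambda$ and then samples with $(\tau,\mathbf w_\tau)$. Define
$$g(y,\mathbf s)=\sum_\tau\lambda_\tau\,g_\tau(y,\mathbf w_\tau).$$
Each term is the perspective of a concave function, so it is concave in $\mathbf s$. It is continuous, and its gradient is bounded where $\lambda_\tau>0$, so it is Lipschitz. Condition 1 of Definition 5.1 follows from Lemma 5.3.

It remains to verify (9) for one prefix and one schedule. If $n\le K$, the prefix $(1,\dots,n)$ gives $\alpha=1$. Otherwise, take $\tau=(1,\dots,K)$. Let $\mathbf w^k$ be uniform on $[Mk]$ whenever $Mk\le n$, and arbitrary for larger $k$. Then $v_i=1/i$ for $i\le K$, so (9) holds for $J\le K$.

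Let $J>K$ and $J'=\max(K,\lfloor J/M\rfloor)$. For $K<k\le J'$ we have $Mk\le J$. Using $e^{-x}\ge1-x$ and $\sum_ix_{ik}=k-K$,
$$\sum_{K<i\le J}w_i^ke^{-x_{ik}}\ge\frac{(Mk-K)-(k-K)}{Mk}=1-\frac1M .$$
By (8), it follows that $\sum_{i\le J}v_i\ge(1-1/M)H_{J'}$.

Since $J\le2MJ'$ and $H_{J'}\ge\ln K\ge(3/\varepsilon)\ln(2M)$,
$$H_J\le H_{J'}+\ln(2M)\le(1+\varepsilon/3)H_{J'}.$$
Also $M/(M-1)\le1+\varepsilon/3$. Thus (9) holds with $\alpha=(1+\varepsilon/3)^2\le1+\varepsilon$. □

For fixed $\varepsilon$, evaluating $g$ on $S$ and sampling from the link take polynomial time. Appendix A shows that the link can be made deterministic while keeping the dimension polynomial.

The degree of the polynomial must grow as $\varepsilon\to0$. The next result, proved in Appendix B.2, shows that it is at least of order $\log(1/\varepsilon)$.

**Theorem 5.6** *Let $t\ge1$ be an integer and $\eta_t=(\theta/4)^t/\big(4t(t+1)\big)$. If a convex surrogate of dimension $d$ is $\alpha$-calibrated with the ERR for some $\alpha<1+\eta_t$, then $64(d+2)^3\ge\binom{\lfloor n/2\rfloor}t$.*

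## 6 Discussion and Related Work

*Calibration with the ERR* The impossibility results of [4, 5] exclude $\alpha=1$ for the sorting link. Theorem 3.2 gives the asymptotically exact ratio. It confirms the view of [5] that order-preserving losses are not at fault as long as scores are sorted, and it is an approximate analogue, for the ERR, of the equivalence between convex losses and regression in [3]. Theorems 4.2 and 5.5 show that this equivalence fails by an exponential margin once the link is free. Duchi, Mackey and Jordan [7] treat the ERR under independent relevance judgments. We make no assumption on the distribution.

*Dimension and Approximation* Ramaswamy and Agarwal [13] introduced the convex calibration dimension, and the subgradient argument in Theorem 5.6 is theirs. Regression surrogates for low-rank measures, including the Average Precision, appear in [14]. Additive guarantees for inconsistent quadratic surrogates are studied in [18]. Zhang [19] shows that the Jaccard measure needs exponential dimension for exact calibration, but admits additive approximations by regression in polynomial dimension.

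Theorem 4.2 rules out this route for relative approximations of the ERR. The losses built from (7) avoid it because their products involve exponentially many statistics of $y$, although few scores are predicted.

*Coverage Optimization and Stochastic Rankers* The factor $e/(e-1)$ is classical for coverage problems. Concave relaxations achieving it are used in [8, 9], and sequential learning methods obtain similar guarantees for lists [15, 17]. Enumerating a prefix and rounding the remainder is the strategy of the approximation schemes in [1, 2]. These concern a known instance and the logarithmic discount, for which multiplying a large rank by a constant costs almost nothing. That property fails for the discount $1/k$, and Theorem 5.5 uses Lemma 2.2 instead. Plackett–Luce rankers are commonly trained by maximizing their expected performance [12], which is not a concave objective.

*Origin of the Techniques* The Chebyshev extrapolation in Lemma 4.3 is in the spirit of approximate inclusion–exclusion [10]. Passing from polynomials to arbitrary subspaces through a random embedding follows the idea of the pattern matrix method [16]. The additional work here is to obtain many non-negative measures with exactly equal statistics and no common good ranking. Appendix A uses Newman's sampling argument [11] and a standard covering by shifted grids.

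*Limitations* The constants in Theorem 4.2 are large, so its lower bound is informative only for very long lists. The separation for the ERR concerns relative error, and the hard distributions have a small optimal ERR. This is unavoidable, since truncating at rank $\lceil1/\varepsilon\rceil$ gives additive error $\varepsilon$ by regression. For the hit rate, Corollary 4.5 gives an additive separation as well. Theorem 5.5 establishes polynomial dimension, but only the losses of Theorem 5.4 are small enough to be candidates for practical use.

## 7 Conclusion

Convex risk minimization can guarantee any fixed fraction below one of the optimal ERR in polynomial dimension. Sorting one score per item and regressing polynomially many statistics each force a logarithmic loss. Losses that bound the performance of a sampled ranking avoid both obstacles.

Two questions remain open. For ratio $1+\varepsilon$, the best exponent of $n$ lies between $\Omega(\log(1/\varepsilon))$ and $(2/\varepsilon)^{O(1/\varepsilon)}$. We also do not know whether a constant ratio is possible with a constant number of scores per item.

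## A Deterministic Links

We remove the randomization by predicting, together with $\mathbf s$, the performance of a short list of rankings sampled near $\mathbf s$. The construction controls the dimension, and we make no claim about its computational cost.

**Theorem A.1** *Suppose that the ERR has a concave $\alpha$-minorant in dimension $d$, and let $\alpha'>\alpha$. Then it has an $\alpha'$-calibrated convex surrogate with a deterministic link and dimension $O(dn^3)$. The implicit constant depends only on $p$, $\alpha$ and $\alpha'$.*

*Proof* Let $\eta=(1/\alpha-1/\alpha')2^{-p}/(4n)$ and $J=\lceil\eta^{-2}\ln|\mathcal Y|\rceil=O(n^3)$.

*Lists of rankings.* Choose $h>0$ so that each $g(y,\cdot)$ varies by at most $\eta$ on the intersection of $S$ with any cube of side $dh$. For $c=0,\dots,d$, let $\mathcal Q_c$ be the family of cubes
$$h\big((d+1)\mathbf k+c\mathbf 1+[0,d]^d\big),\qquad\mathbf k\in\mathbb Z^d,$$
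that meet $S$. Distinct cubes of one family are at distance at least $h$. Each coordinate of a point lies in the gaps of at most one of the $d+1$ grids. The families therefore cover $S$.

For each cube $Q$, fix $\mathbf s_Q\in Q\cap S$ and draw $J$ rankings from $\pi(\mathbf s_Q)$. Since $|\mathcal Y|e^{-2J\eta^2}<1$, Hoeffding's inequality shows that some outcome $\sigma_{Q,1},\dots,\sigma_{Q,J}$ satisfies
$$\frac1J\sum_jr(y,\sigma_{Q,j})\ge r(y,\pi(\mathbf s_Q))-\eta\ge g(y,\mathbf s)-2\eta\tag{10}$$
for all $y$ and all $\mathbf s\in Q\cap S$.

*The loss.* Take smooth functions $\chi_Q:\mathbb R^d\to[0,1]$, equal to $1$ on $Q$, with disjoint supports within each family. Let
$$F_{c,j}(y,\mathbf s)=\sum_{Q\in\mathcal Q_c}\chi_Q(\mathbf s)\,r(y,\sigma_{Q,j}).$$
For $(\mathbf s,\mathbf a)\in S\times[0,1]^{(d+1)J}$, define the loss to be $0$ if $y=\mathbf 0$, and otherwise
$$\ell\big(y,(\mathbf s,\mathbf a)\big)=1-g(y,\mathbf s)+\gamma\|\mathbf s\|^2+\kappa\|\mathbf a-\mathbf F(y,\mathbf s)\|^2 .$$
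Choose $\gamma>0$ with $\gamma\|\mathbf s\|^2\le\eta$ on $S$. The second derivative of $\|\mathbf a-\mathbf F\|^2$ in a direction $(\dot{\mathbf s},\dot{\mathbf a})$ is
$$2\|\dot{\mathbf a}-\mathbf F'\dot{\mathbf s}\|^2-2\langle\mathbf a-\mathbf F,\mathbf F''(\dot{\mathbf s},\dot{\mathbf s})\rangle\ge-C\|\dot{\mathbf s}\|^2,$$
for some constant $C$, by compactness. Choose $\kappa>0$ with $\kappa C\le2\gamma$ and $\kappa(d+1)J\le\eta$. The loss is then jointly convex and Lipschitz, so Remark 1 applies.

*The link.* Take the first $c$ for which $\mathbf s$ lies in a cube $Q\in\mathcal Q_c$. Output $\sigma_{Q,j}$, where $j$ is the first maximizer of $a_{c,j}$. Note that $\mathbb E_\Delta F_{c,j'}(y,\mathbf s)=R(\Delta,\sigma_{Q,j'})$ for every $j'$.

*Calibration.* Both the loss and the ERR vanish at $y=\mathbf 0$. We may therefore condition on $y\ne\mathbf 0$, the case $\Delta(\mathbf 0)=1$ being trivial. A uniformly random first item then shows that $\overline R(\Delta)\ge2^{-p}/n$. The inner risk is
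$$1-\mathbb E_\Delta g+\Big(\gamma\|\mathbf s\|^2+\kappa\,\mathbb E_\Delta\|\mathbf F-\mathbb E_\Delta\mathbf F\|^2\Big)+\kappa\|\mathbf a-\mathbb E_\Delta\mathbf F\|^2,$$
and the term in parentheses lies in $[0,2\eta]$. If $(\mathbf s,\mathbf a)$ is within $\delta$ of the optimal risk, then
$$\|\mathbf a-\mathbb E_\Delta\mathbf F\|\le\sqrt{\delta/\kappa},\qquad\mathbb E_\Delta g(y,\mathbf s)\ge\overline R(\Delta)/\alpha-2\eta-\delta .$$
By (10), the output has performance at least $\overline R(\Delta)/\alpha-4\eta-\delta-2\sqrt{\delta/\kappa}$. The choice of $\eta$ gives $\overline R(\Delta)/\alpha-4\eta\ge\overline R(\Delta)/\alpha'$. Letting $\delta\to0$ concludes the proof. □

## B Proofs

### B.1 Lower Bound of Theorem 3.3

*Proof* Let $K=\lfloor n^{1/3}\rfloor$, $m=K^2$ and $b=\lceil H_K\rceil$. Put $\rho_c=\eta/H_{cb}$, with $\eta$ chosen so that $\sum_{c\le K}\rho_c=1$. Apply Lemma 3.1 to the sets $C_1,\dots,C_K$ and to $\Delta_{\mathbf t}=\Delta[\mathbf z]$, where
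$$z_i=\rho_c\,t_i\big/\max_{i'\in C_c}t_{i'}\qquad(i\in C_c).$$
By (3),
$$\overline R(\Delta_{\mathbf t})\ge\eta\theta\int_1^K\frac{dx}{x(1+\ln(xb))}=(1-o(1))\,\eta\theta\ln\ln n .$$

Fix a term of the minimizing sequence. Let $A_c=\{i\in C_c:t_i>0\}$. All items of $A_c$ have the smallest weight $\omega_c$ of their cluster. We claim that there are numbers $a_c\ge0$ with $\sum_ca_c\le1$ such that
$$\mathbb P(\sigma(k)\in A_c)\le\frac{a_c}{1-b/K}\qquad\text{for all }k\le Kb .$$

Suppose first that $\sum_c\omega_c>0$. At step $k$, the remaining items have total weight at least $(m-Kb)\sum_{c'}\omega_{c'}$, while $A_c$ has weight at most $m\omega_c$. The claim holds with $a_c=\omega_c/\sum_{c'}\omega_{c'}$.

Suppose instead that all $\omega_c$ vanish. The items of weight zero are exchangeable. The claim holds with $a_c$ equal to the fraction of these items that lie in $A_c$.

Now apply (2) with $k=cb$ when cluster $c$ is selected. The performance is at most
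$$\sum_c\rho_c\Big(\frac{\theta a_cH_{cb}}{1-b/K}+\frac1{cb}\Big)\le\eta\Big(\frac\theta{1-b/K}+\frac{H_K}{bH_b}\Big)=(1+o(1))\,\eta\theta .$$
This bound is the same for every term of the sequence, which proves the result. □

### B.2 Proof of Theorem 5.6

*Proof* Let $\Delta_0$ be uniform on the labels $y_A$. All norms and inner products refer to $\Delta_0$. Put $d'=d+2$, and assume that $\binom{\lfloor n/2\rfloor}t>64d'^3$.

*Step 1: for every space $V$ of functions of $A$ with $\dim V\le d'$, some $r_\sigma$ is at $L^1$-distance more than $\eta_t$ from $V$.*

Suppose not. Let $c_I(A)=(1-\theta)^{|A\cap I|}$. For $|I|=t-1$ and distinct $i,j\notin I$, exchanging ranks $t$ and $t+1$ in (1) shows that
$$c_{I\cup\{j\}}-c_{I\cup\{i\}}=t(t+1)(r_\sigma-r_{\sigma'})$$
for two rankings $\sigma$ and $\sigma'$.

Fix $\lfloor n/2\rfloor$ disjoint pairs of items. For a set $W$ of $t$ of these pairs, let
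$$f_W=\prod_{(i,j)\in W}\big(\mathbf 1_A(i)-\mathbf 1_A(j)\big)=\theta^{-t}\prod_{(i,j)\in W}\big(c_{\{j\}}-c_{\{i\}}\big).$$
These functions are orthogonal and bounded by $1$. With $a=2^{-t}$, they satisfy $\|f_W\|_1=\|f_W\|_2^2=a$. Expanding $t-1$ factors writes $\theta^tf_W$ as a signed sum of $2^{t-1}$ of the differences above. Hence some $h_W\in V$ satisfies
$$\|f_W-h_W\|_1\le\theta^{-t}2^t\,t(t+1)\,\eta_t=a/4 .$$

By Auerbach's lemma, $V$ has a basis $(b_l)$ with $\|b_l\|_1=1$ in which the coefficients of any $h\in V$ are bounded by $\|h\|_1$. Let $E=\{\sum_l|b_l|\le4d'/a\}$. By Markov's inequality, its complement has probability at most $a/4$. Therefore $\langle f_W,h_W\mathbf 1_E\rangle\ge a/2$. Since $\|h_W\|_1\le2a$, we get $\sum_l|\langle f_W,b_l\mathbf 1_E\rangle|\ge1/4$, and so
$$\sum_l\langle f_W,b_l\mathbf 1_E\rangle^2\ge\frac1{16d'}\quad\text{for every }W.$$
On the other hand, Bessel's inequality gives
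$$\sum_W\langle f_W,b_l\mathbf 1_E\rangle^2\le a\|b_l\mathbf 1_E\|_2^2\le4d'\quad\text{for every }l.$$
There are thus at most $64d'^3$ sets $W$, a contradiction.

*Step 2: construction of a bad distribution.* Let $\mathbf s^j=\mathbf s_j(\Delta_0)$. By optimality, there are subgradients $\mathbf G(A)\in\partial\ell(y_A,\mathbf s^j)$ with mean $-2\mathbf s^j/j$ under $\Delta_0$. Let $V$ be spanned by the constant function, the $d$ coordinates of $\mathbf G$, and the function $A\mapsto r(y_A,\pi(\mathbf s^j))$.

By Step 1 and $L^1$–$L^\infty$ duality, there are a ranking $\sigma$ and a function $f\perp V$ with $|f|\le1$ and $\langle f,r_\sigma\rangle\ge\eta_t$. Then $\Delta_j=(1+f)\Delta_0$ is a distribution under which $\mathbf G$ has the same mean. Hence $\mathbf s_j(\Delta_j)=\mathbf s^j$.

By symmetry, all rankings have the same performance $R_0\le1$ under $\Delta_0$. Therefore
$$R(\Delta_j,\pi(\mathbf s^j))=R_0,\qquad\overline R(\Delta_j)\ge R_0+\eta_t .$$
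Pass to a subsequence with $\Delta_j\to\Delta$. By Lemma 2.4, $(\mathbf s^j)$ is minimizing for $\Delta$. Its performance tends to $R_0$, while $\overline R(\Delta)\ge R_0+\eta_t$. Thus $\alpha\ge1+\eta_t$. □
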